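# When Are Squared Projections Probabilities? Subspace Representations with Ambiguous Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace representations assign a subspace to each proposition and report the squared projection of a normalized embedding as its posterior probability. We ask whether training makes this number correct when an image does not determine its label. For the nuclear norm loss of Moreira et al., it does not. Every local minimizer is linear in the posterior, and with $c$ classes the error of the best subspaces is at least $1-7c^{-1/4}$ in every dimension. The exponent is sharp. A linear readout of the same embedding is nearly Bayes optimal. We then consider all losses built from class-conditional means and second moments. None guarantees exact probabilities, and for fixed $c$ the best uniform error guaranteed in dimension $d$ is $\exp(-(2\pi+o(1))\sqrt{d/c})$.

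## 1 INTRODUCTION

This paper studies the probabilities that a subspace representation attaches to logical propositions. Moreira et al. (2025) learn image embeddings with a nuclear norm loss, associate a projection $P_q$ with each proposition $q$, and define the probability of $q$ given an embedding $x$ as $\|P_qx\|^2/\|x\|^2$. This is the Born rule. In their analysis each image has one label vector, and at the optimum every such probability is 0 or 1.

Intermediate values matter when an image is ambiguous. There is then a true posterior to compare with, and two questions arise. Does minimizing the loss make the Born rule return that posterior? If not, could another loss of the same spectral kind do so?

We make three contributions:

1. We show that the nuclear norm loss stores the posterior linearly. A linear readout has Brier risk at most $\alpha^{-2}$ times the Bayes risk, where $\alpha$ is a parameter of the loss (Section 3).
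2. We prove that the Born rule on this embedding has error at least $1-O(c^{-1/4})$ for every choice of subspaces, and that the exponent is attained (Section 4.1).
3. Our main result finds the best accuracy of any loss built from first and second moments. Error $\varepsilon$ takes $(1+o(1))\log^2(1/\varepsilon)/(4\pi^2)$ dimensions per class (Section 4.2).

## 2 RELATED WORK

**Subspace Representations.** Moreira et al. (2025) follow van Rijsbergen (2004) in reading projections as queries, and Moreira et al. (2026) embed the data themselves as subspaces. Orthogonal class subspaces also arise from OLÉ (Lezama et al., 2018) and MCR² (Yu et al., 2020). The analyses of optima in Moreira et al. (2025) and Wang et al. (2024) give each labeled sample a free embedding, which excludes ambiguity. Zhou et al. (2026) study label noise in MCR², with a theory for fixed features. We know of no earlier bound comparing the learned squared projections with the posterior.

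**Moment Criteria.** The optimal features of nonlinear discriminant analysis are linear in the posterior (Otsu, 1975; Fukunaga and Ando, 1977). Theorem 3.1 is an analogue for a nonsmooth loss. Closest to Section 4.2 is the work of Fukunaga and Short (1978), who treat general criteria of the class-conditional first and second moments by variational calculus. Lemma 4.2 is a version of their stationarity condition that needs neither differentiability nor nondegeneracy.

**Rational Approximation.** Root-exponential rates go back to Newman (1964), whose product construction and logarithmic integral we use. Sharp univariate rates are due to Vyacheslavov, Ganelius and Stahl (see Stahl, 2003). Our nodes follow the tapered spacing discussed by Trefethen et al. (2021). Our target is linear, and the obstruction comes from nonnegativity outside the simplex. The dependence on $c$ requires a multivariate argument that divides the degree among the facets.

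## 3 THE NUCLEAR NORM LOSS WITH AMBIGUOUS LABELS

### 3.1 A Population Formulation

Let $u$ be a random image with label vector $y\in\{0,1\}^c$, not almost surely zero, and let $\eta=\mathbb E[y\mid u]$. An *embedding* is a square-integrable function $x$ of $u$ with values in $\mathbb R^d$. Write
$$\|X\|_*=\operatorname{Tr}\big(\mathbb E[xx^\top]^{1/2}\big),\qquad \|X\|_2^2=\lambda_{\max}(\mathbb E[xx^\top]),$$
and likewise for the stacked vector $z=(y,x)$. For $0<\alpha<1$ and $\beta>0$, the loss is
$$l(x)=\|Z\|_*-\alpha\|X\|_*+\beta\|X\|_2^2. \tag{1}$$
For the empirical distribution of $n$ samples, $\sqrt n\,l$ is the loss of Moreira et al. (2025) with penalty weight $\beta/\sqrt n$. Local minimizers are taken in $L^2$.

Put $S=\mathbb E[\eta\eta^\top]$ and $r=\operatorname{rank}S$. Let $\mu^2$ be the least nonzero eigenvalue of $S$, and $\nu^2$ the largest eigenvalue of $\mathbb E[(y-\eta)(y-\eta)^\top]$.

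### 3.2 Theoretical Guarantees

Although (1) is not convex, it is convex in the positive factor of the polar decomposition of $X$. This leads to the following description. All proofs are in Appendix B.

**Theorem 3.1.** *The loss (1) attains its minimum, and every local minimizer has the form $x=M\eta$ for a matrix $M$. If $d\ge r$, every local minimizer is global, and the least-squares linear prediction $\hat\eta$ of $y$ from $x$ satisfies*
$$\mathbb E\langle a,y-\hat\eta\rangle^2\le\alpha^{-2}\,\mathbb E\langle a,y-\eta\rangle^2\qquad\text{for all }a\in\mathbb R^c. \tag{2}$$

For disjoint classes, (2) covers every proposition at once. At $\alpha=0.999$, the value Moreira et al. (2025) use on CIFAR, the Brier risk exceeds the Bayes risk by at most 0.21%. For $\alpha$ close enough to 1, nothing is lost.

**Theorem 3.2 (Whitened posterior).** *Suppose that $d\ge r$ and*
$$\frac{\alpha\mu}{\sqrt{1-\alpha^2}}\ \ge\ \frac{\alpha r}{2\beta}+\nu. \tag{3}$$
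*Then, for one value $t>0$, the minimizers are exactly $x=tU(S^{\dagger})^{1/2}\eta$, where $U$ is an isometry from the range of $S$ into $\mathbb R^d$. In particular, $\eta_i=t^{-2}\langle\mathbb E[y_ix],x\rangle$.*

When $\nu=0$ and $r=c$, this is Theorem 3.3 of Moreira et al. (2025), with the same condition on $\alpha$.

**Corollary 3.3 (Class-conditional noise).** *Suppose that the image determines a clean class $k(u)$, with priors $\rho_k>0$, and that $\eta=Te_{k(u)}$ for a matrix $T$ of full column rank. Under the hypotheses of Theorem 3.2, each clean class is mapped to one nonzero vector, and these vectors are orthogonal.*

The clean subspaces are thus recovered without knowing $T$. Xu et al. (2019) obtain a related invariance with a determinant loss.

## 4 SQUARED PROJECTIONS AS PROBABILITIES

From now on, $y$ is the one-hot vector of one of $c\ge2$ classes or minterms, so $\eta$ lies in the simplex $\Delta$. A *proposition* is a set $q\subseteq[c]$, with posterior $\eta_q=\sum_{i\in q}\eta_i$. A *lattice* is a tuple $P_1,\dots,P_c$ of projections onto mutually orthogonal subspaces of $\mathbb R^d$, of any dimensions. Set
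$$P_q=\sum_{i\in q}P_i,\qquad b_q(x)=\frac{\|P_qx\|^2}{\|x\|^2}.$$
The *error at an image* is $\max_q|b_q(x)-\eta_q|$, taken to be 1 if $x=0$. Let $\operatorname{err}(x)$ be the infimum, over all lattices, of the essential supremum of this error. Lower bounds on $\operatorname{err}$ hold however the lattice is fitted.

We call the data *ambiguous* if $\eta$ has an almost everywhere positive density on $\Delta$. Nearly all of its mass may still lie close to the vertices.

### 4.1 The Nuclear Norm Loss

**Theorem 4.1.** *Let $x$ be a local minimizer of (1).*

1. *For all ambiguous data and all $d,\alpha,\beta$, we have $\operatorname{err}(x)\ge\max\{1/50,\ 1-7c^{-1/4}\}$.*
2. *If $\eta$ is Dirichlet$(1/c,\dots,1/c)$, $d\ge c^2$ and (3) holds, then $\operatorname{err}(x)\le1-\frac25c^{-1/4}$.*
3. *For each $c$ there is a distribution such that, if $d\ge c$ and (3) holds, every lattice has mean error at least $1-7c^{-1/4}$.*

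With many classes, the Born rule therefore declares some nearly certain propositions to be nearly impossible. Part 3 shows that this can happen on most images.

### 4.2 All Second-Moment Losses

Let
$$m(x)=\big(\mathbb E[y_ix],\ \mathbb E[y_ixx^\top]\big)_{i\in[c]}.$$
A *second-moment loss* is a function $\Phi(m(x))$, with values in $\mathbb R\cup\{+\infty\}$, that attains its minimum. No regularity is assumed, and $\Phi$ may depend on the distribution. Whenever their minima are attained, examples include (1), the OLÉ term, scatter criteria, and MCR² with a Frobenius norm constraint or penalty. The best error such a loss can guarantee is
$$\varepsilon_d=\inf_\Phi\ \sup_{x\in\arg\min\Phi\circ m}\operatorname{err}(x).$$

We determine $\varepsilon_d$ from three lemmas. The first says that moments can pin down only a rational function of the posterior. A *form* is a real homogeneous polynomial in $c$ variables.

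**Lemma 4.2 (Rationality).** *For ambiguous data and any embedding $x$, there is a subspace $K\subseteq\mathbb R^d$ with the following properties.*

1. *The projection of $x$ onto $K^\perp$ equals $F(\eta)/f(\eta)$. Here $F$ is a vector of forms of a common degree at most $d$, and $f$ is a form with no zero in the interior of $\Delta$.*
2. *Let $x'$ be an embedding with $x'-x\in K$ almost surely, and let $O_1,\dots,O_N$ be nonempty open subsets of $\Delta$. Some embedding $\tilde x$ has $m(\tilde x)=m(x)$ and $\Pr(\tilde x=x',\ \eta\in O_j)>0$ for all $j$.*

The function $b_i(F(p))$ stays nonnegative when $p$ leaves the simplex through the facet $p_i=0$. To follow $p_i$ inside the simplex, it needs many poles near that facet. All $c$ facets draw their poles from the one denominator $\|F\|^2$.

**Lemma 4.3 (Degree bound).** *Fix $c\ge2$ and $\kappa>2\pi$, and let $d$ be sufficiently large. For every nonzero vector $F$ of forms of a common degree at most $d$, and every lattice, there are $i$ and an interior point $p\in\Delta$ with $F(p)\ne0$ and*
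$$|b_i(F(p))-p_i|>\exp\big(-\kappa\sqrt{d/c}\big).$$

**Lemma 4.4 (Square root).** *For large $n$ there are $a_1,\dots,a_n>0$ and a nonzero $\gamma\in\mathbb R^n$ such that $s(p)=\sum_k\gamma_k\,p/(p+a_k)$ satisfies*
$$\max_{0\le p\le1}|s(p)^2-p|\le n^{O(1)}e^{-2\pi\sqrt n}.$$

Together these give the main result.

**Theorem 4.5.** *Fix $c\ge2$. Uniformly over ambiguous distributions, as $d\to\infty$,*
$$\varepsilon_d=\exp\Big(-(2\pi+o(1))\sqrt{d/c}\Big).$$
*The rate is attained by the expectation of a strongly convex quadratic loss, with the loss and the lattice independent of the distribution.*

Unused coordinates can be forced to vanish, so $\varepsilon_d$ is nonincreasing. It is therefore positive for every $d$. When the loss determines the embedding, exactness fails almost everywhere.

**Corollary 4.6.** *Let the data be ambiguous. Let $x$ be a local minimizer of (1), or a minimizer of a second-moment loss that is unique up to orthogonal maps. For every proposition $\emptyset\ne q\ne[c]$ and every orthogonal projection $P$,*
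$$\Pr\big(x\ne0,\ \|Px\|^2=\eta_q\|x\|^2\big)=0.$$

## 5 EXAMPLES

**Overconfidence.** Suppose that the classes are balanced and (3) holds. As ambiguous images become rare, $S\to I/c$. The Born rule on the clean class directions then tends to $b_i=\eta_i^2/\|\eta\|^2$. Take $c=100$, with posterior $0.3$ on one class and the remainder spread evenly. That class receives Born probability about $0.95$. The linear readout of Theorem 3.2 returns $0.3$.

**Beyond Second Moments.** The restriction in Theorem 4.5 is needed. The loss $-\mathbb E\sum_iy_i\log b_i(x)$, with the coordinate lattice, is exact for $d=c$.

Constraints on individual samples, which (1) does not impose, can also change the answer. For $c=2$, the unit vectors in $\mathbb R^4$ minimizing $\mathbb E[\|(x_1,x_2)-y\|^2+x_4^2]$ are $x=(\eta_1,\eta_2,\pm\sqrt{2\eta_1\eta_2},0)$. The subspaces $\operatorname{span}(e_1,e_3+e_4)$ and $\operatorname{span}(e_2,e_3-e_4)$ give $b_i=\eta_i^2+\eta_1\eta_2=\eta_i$.

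## 6 CONCLUSION

The nuclear norm loss learns the posterior and stores it linearly, so probabilities should be read from it by inner products. Squared projections incur an error that no dimension or lattice removes. Other second-moment losses can reduce this error, at best at the rate in Theorem 4.5.

**Limitations and Future Work.** We treat population losses with unrestricted encoders, and do not analyze minibatches or report experiments. Theorem 4.5 concerns the uniform error of the worst minimizer, for fixed $c$. The loss attaining it is ill-conditioned and serves to prove sharpness. We leave open the corresponding rates for mean error and for unit-norm embeddings.

## References

- Borwein, J. and Wolkowicz, H. (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83.
- Carlen, E. (2010). Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529.
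- Fukunaga, K. and Ando, S. (1977). The optimum nonlinear features for a scatter criterion in discriminant analysis. *IEEE Trans. Inf. Theory* 23.
- Fukunaga, K. and Short, R. (1978). Nonlinear feature extraction with a general criterion function. *IEEE Trans. Inf. Theory* 24.
- Lezama, J., Qiu, Q., Musé, P. and Sapiro, G. (2018). OLÉ: orthogonal low-rank embedding. *CVPR*.
- Lyapunov, A. (1940). Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR* 4.
- Moreira, G., Marques, M., Costeira, J. P. and Hauptmann, A. (2025). Learning visual-semantic subspace representations. *AISTATS*. arXiv:2405.16213.
- Moreira, G., Marinho, Z., Marques, M., Costeira, J. P. and Xiong, C. (2026). Native hierarchical and compositional representations with subspace embeddings. *KDD*. arXiv:2508.16687.
- Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.
- Otsu, N. (1975). Nonlinear discriminant analysis as a natural extension of the linear case. *Behaviormetrika* 2.
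- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton.
- Stahl, H. (2003). Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.* 190.
- Trefethen, L. N., Nakatsukasa, Y. and Weideman, J. A. C. (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.* 147.
- van Rijsbergen, C. J. (2004). *The Geometry of Information Retrieval*. Cambridge.
- Wang, P., Liu, H., Pai, D., Yu, Y., Zhu, Z., Qu, Q. and Ma, Y. (2024). A global geometric analysis of maximal coding rate reduction. *ICML*. arXiv:2406.01909.
- Xu, Y., Cao, P., Kong, Y. and Wang, Y. (2019). $\mathcal L_{\rm DMI}$: a novel information-theoretic loss function for training deep nets robust to label noise. *NeurIPS*.
- Yu, Y., Chan, K. H. R., You, C., Song, C. and Ma, Y. (2020). Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*.
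- Zhou, M., Lanfranchi, V. and Yang, P. (2026). Elastic coding: robust maximal coding rate reduction under label noise. arXiv:2612.02328.

## A Definitions and Standard Facts

We identify a random vector $x$ with the operator $X:h\mapsto\mathbb E[hx]$ on $L^2$. Its nuclear and spectral norms are those of Section 3.1, and its *row space* is the span of the coordinates of $x$. We use three mutually orthogonal subspaces of $L^2$:
$$H_0=\operatorname{span}\{\eta_i\},\qquad H_1=L^2(u)\ominus H_0,\qquad H_2=\operatorname{span}\{y_i-\eta_i\}.$$
Their projections are $\Pi_0,\Pi_1,\Pi_2$, and $\Pi_K$ is the projection onto a subspace $K$. We have $\dim H_0=r$. The operator $Y$ vanishes on $H_1$. Its restriction $Y_0$ to $H_0$ is injective with least singular value $\mu$, and its restriction $Y_2$ to $H_2$ has norm $\nu$.

**(F1)** The function $\operatorname{Tr}A^{1/2}$ is strictly concave on positive semidefinite matrices (Carlen, 2010).

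**(F2)** If the law of $u$ is atomless, $\psi(u)$ is an integrable finite-dimensional vector and $0\le\lambda\le1$, then some event $\Gamma$ determined by $u$ satisfies $\mathbb E[1_\Gamma\psi]=\lambda\mathbb E\psi$ (Lyapunov, 1940).

**(F3)** A point of a finite-dimensional convex set that is not in its relative interior minimizes some linear functional that is nonconstant on the set (Rockafellar, 1970, Theorem 11.6).

**(F4)** The even function $\phi(v)=\log\coth(|v|/2)$ is positive and decreasing for $v>0$, where it equals $2\sum_{k\text{ odd}}e^{-kv}/k$. Hence $\int_0^\infty\phi=\pi^2/4$. Also $\phi(v)\le\log(1+2/v)$ for $v>0$.

**(F5)** If a form $R$ of degree $k$ in at most $c$ variables has modulus at most 1 on its simplex, its coefficients have modulus at most $(2ec)^k$. Indeed, by polarization, each coefficient is a multinomial coefficient, at most $c^k$, times
$$\frac1{k!}\sum_{T\subseteq[k]}(-1)^{k-|T|}R\Big(\sum_{j\in T}e_{i_j}\Big).$$
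This expression has modulus at most $2^kk^k/k!\le(2e)^k$.

## B Proofs

### B.1 Proof of Theorem 3.1

*Existence.* The loss depends only on $\mathbb E[zz^\top]$. This matrix is unchanged if we move the $H_1$-components of the coordinates of $x$ isometrically into a fixed subspace of $H_1$ of dimension $\min(d,\dim H_1)$. The problem is then finite-dimensional, and $l(x)\ge\beta\|X\|_2^2$ gives a minimizer.

*The row space splits.* Let $x$ be a local minimizer with row space $R$. Choose an orthonormal basis $v_j$ of $R$ that diagonalizes the bilinear form $\langle v,\Pi_0v'\rangle$. The $\Pi_0v_j$ are then mutually orthogonal, and so are the $\Pi_1v_j$. Write $x=\sum_jv_jg_j$ with nonzero $g_j\in\mathbb R^d$.

Suppose that $v_1=\sigma h_0+\sqrt{1-\sigma^2}\,h_1$, with unit vectors $h_i\in H_i$ and $0<\sigma<1$. As $\sigma$ varies, the basis stays orthonormal, so $\mathbb E[xx^\top]$ is constant. The block $\mathbb E[yx^\top]$ is affine in $\sigma$, with slope $(Yh_0)g_1^\top\ne0$. By (F1) the loss is strictly concave in $\sigma$, which contradicts local minimality. The same holds for every $v_j$, so $R=(R\cap H_0)\oplus(R\cap H_1)$.

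*Linearity.* For finite-rank positive semidefinite operators $A$, define the convex function
$$L(A)=\left\|\begin{bmatrix}Y\\A\end{bmatrix}\right\|_*-\alpha\operatorname{Tr}A+\beta\|A\|_2^2.$$
Write $X=UA$, with $A$ positive definite on $R$ and $U:R\to\mathbb R^d$ an isometry. For every $B\succeq0$ supported on $R$, the embedding $UB$ has loss $L(B)$. By convexity, $A$ minimizes $L$ among these $B$.

The reflection $J=I-2\Pi_1$ preserves $R$ and satisfies $YJ=Y$, so $L(JAJ)=L(A)$. With $A_i=\Pi_iA\Pi_i$ we have $(A+JAJ)/2=A_0+A_1$. Therefore
$$L(A)\ge L(A_0+A_1)\ge L(A_0)+(1-\alpha)\operatorname{Tr}A_1.$$
The last step holds because $Y^\top Y+A_0^2$ and $A_1^2$ have orthogonal supports. Hence $A_1=0$ and $R\subseteq H_0$, that is, $x=M\eta$.

If $d\ge r$, extend $U$ to an isometry on $H_0$. The same convexity argument gives $l(x)=\min L$ over positive semidefinite operators on $H_0$. All local minimizers thus have the same value, and they are global.

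*The bound (2).* Put $w=\langle a,y-\hat\eta\rangle$ and $v=\langle a,\eta-\hat\eta\rangle$. Then $v\in H_0\ominus R$ and $w-v\in H_2$. If $v=0$ there is nothing to prove. Otherwise $\dim R<r\le d$, so some unit vector $g\in\mathbb R^d$ is almost surely orthogonal to $x$.

For $\tau>0$, add $\tau gv/\|v\|$ to $x$. This increases $\|X\|_*$ by $\tau$ and $\|X\|_2^2$ by at most $\tau^2$. Decompose $v/\|v\|=\theta w+v'$ with $v'\perp w$, so that $\|v'\|=\|w-v\|/\|w\|$. We have $w=\langle k,z\rangle$ for a fixed vector $k$. With $\bar g=(0,g)$, the new stacked vector is
$$\big(z+\tau\theta\langle k,z\rangle\bar g\big)+\tau v'\bar g.$$
Since $z\perp\bar g$, the first term is the image of $z$ under a linear map of norm $1+O(\tau^2)$ on $\bar g^\perp$. So $\|Z\|_*$ increases by at most $\tau\|v'\|+O(\tau^2)$. Local minimality forces $\|v'\|\ge\alpha$, which is (2). ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

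By B.1, it suffices to show that some $tI$ uniquely minimizes $L$ on $H_0$. For $t>0$, the operator
$$Z=\begin{bmatrix}Y_0&Y_2\\tI&0\end{bmatrix}$$
is injective on $H_0\oplus H_2$. Let $Z=W|Z|$ be its polar decomposition, with corresponding blocks $W_{ij}$. The first term of $L$ is differentiable at $tI$, with gradient
$$D_t=t\,\Pi_0|Z|^{-1}\Pi_0=W_{21}\succ0.$$
Since $ZW^\top$ is symmetric, $Y_0D_t+Y_2W_{22}^\top=tW_{11}$.

Let $h$ be a unit eigenvector of $D_t$ with eigenvalue $\lambda$. As $W$ is a contraction, $W_{11}h$ and $W_{22}^\top h$ have norm at most $\sqrt{1-\lambda^2}$. Hence
$$\lambda\mu\le(t+\nu)\sqrt{1-\lambda^2}.$$
Put $t_0=\alpha r/(2\beta)$. By (3), $\Lambda_t=\alpha I-D_t$ is positive definite for $t<t_0$, uniformly as $t\to0$. The continuous function $\operatorname{Tr}\Lambda_t-2\beta t$ is thus positive near 0 and negative at $t_0$. Let $t\in(0,t_0)$ be a zero. Convexity of the first term of $L$ gives
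$$\begin{aligned}L(A)-L(tI)&\ge-\operatorname{Tr}\big(\Lambda_t(A-tI)\big)+\beta(\|A\|_2^2-t^2)\\&=\operatorname{Tr}\big(\Lambda_t(\|A\|_2I-A)\big)+\beta(\|A\|_2-t)^2.\end{aligned}$$
This is positive unless $A=tI$. The operator of $(S^\dagger)^{1/2}\eta$ is an isometry from $H_0$ onto the range of $S$, which gives the stated form. Substitution gives $\mathbb E[yx^\top]x=t^2\eta$.

For the corollary, $S=T\operatorname{diag}(\rho)T^\top$. The Gram matrix of the class embeddings is $t^2T^\top S^\dagger T=t^2\operatorname{diag}(\rho)^{-1}$. ∎

### B.3 Proof of Theorem 4.1

The sine of the angle between nonzero vectors $v,w$ is at most $\|v-w\|/\|w\|$. Decomposing $v$ along $w$ gives
$$\sqrt{b_q(v)}\le\sqrt{b_q(w)}+\|v-w\|/\|w\|. \tag{4}$$

*Part 1.* Write $x=M\eta$ and fix a lattice. We may assume $M\ne0$ and, after rescaling and relabeling, that its columns satisfy $\|v_j\|\le\|v_1\|=1$. By continuity and ambiguity, it suffices to find a large error at one $p\in\Delta$ with $Mp\ne0$.

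If the errors at $e_1$ and $(3e_1+e_2)/4$ were at most $1/50$, then (4) with $q=\{2\}$, $w=3v_1$ and $v=3v_1+v_2$ would give $\sqrt{0.23}\le\sqrt{0.02}+1/3$. This is false.

For the other bound we use Maurey's sampling argument. We may assume $c>7^4$. Put $\gamma=c^{-1/4}$ and $k=\lceil c^{3/4}\rceil$. For some $\theta\in\{0,2\gamma\}$, the vector $w=\theta v_1+\frac1c\sum_jv_j$ has norm at least $\gamma$. Draw $j_1,\dots,j_k$ independently and uniformly from $[c]$, and set
$$q=\{j_1,\dots,j_k\},\qquad p=\frac{\theta e_1+\frac1k\sum_se_{j_s}}{1+\theta},\qquad v=(1+\theta)Mp.$$
Then $p_q\ge1-2\gamma$, $\mathbb E\|v-w\|^2\le1/k$ and $\mathbb E\,b_q(w)\le k/c$. So some draw satisfies
$$2b_q(w)+2\frac{\|v-w\|^2}{\|w\|^2}\le\frac{2k}c+\frac2{k\gamma^2}\le5\gamma.$$
As $5\gamma<2$, this draw has $v\ne0$, and (4) gives $b_q(v)\le5\gamma$. The error is at least $1-7\gamma$.

*Part 2.* Here $S=\frac1{2c}(I+\frac1c\mathbf 1\mathbf 1^\top)$. By Theorem 3.2 we may rescale so that $x=M\eta$ with $I\preceq M^\top M\preceq2I$. Identify the range of $M$ with $\mathbb R^c$, so that $G=M^{-1}$ is a contraction. The positive semidefinite matrices
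$$E_i=\tfrac12G^\top e_ie_i^\top G+\tfrac1c\big(I-\tfrac12G^\top G\big)$$
sum to $I$. Thus $v\mapsto(E_i^{1/2}v)_i$ is an isometry into $\mathbb R^{c^2}$ (Naimark's dilation). Extend it to an orthogonal map of $\mathbb R^d$ and pull back the $c$ coordinate blocks. The resulting lattice has $\sum_ib_i=1$ and
$$b_i\ge\frac{\eta_i^2}{4\|\eta\|^2}+\frac1{2c}\ge\frac{\eta_i}{\sqrt{2c}\,\|\eta\|}.$$
The error is $1-\omega$, where $\omega=\sum_i\min(b_i,\eta_i)$. Since $\eta_i\le\|\eta\|\le1$, each minimum is at least $\eta_i^2/(4\|\eta\|)$, so $\omega\ge\|\eta\|/4$. Since $\|\eta\|\ge c^{-1/2}$, the last bound on $b_i$ gives $\omega\ge1/(\sqrt{2c}\|\eta\|)$. Multiplying, $\omega^2\ge1/(4\sqrt{2c})$, and hence $\omega\ge\frac25c^{-1/4}$.

*Part 3.* Keep $\gamma,k,q$ and the assumption $c>7^4$. Let the image be a uniformly random tuple $(j_0,\dots,j_k)$, with
$$\eta=\gamma e_{j_0}+\frac{1-\gamma}k\sum_{s=1}^ke_{j_s}.$$
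We have $S\mathbf 1=\mathbf 1/c$ and $S\preceq I/c$. By symmetry, $S$ is a positive multiple of the identity on $\mathbf 1^\perp$. After rescaling, the matrix $M$ of Theorem 3.2 therefore satisfies $I-\frac1c\mathbf 1\mathbf 1^\top\preceq M^\top M\preceq I$.

So $w=\mathbb E[x\mid j_0]$ has $\|w\|^2\ge\gamma^2(1-1/c)$, and $\mathbb E\|x-w\|^2\le1/k$. As $w$ is independent of $q$, (4) gives
$$\mathbb E\,b_q(x)\le\frac{2k}c+\frac2{k\gamma^2(1-1/c)}\le6\gamma.$$
Finally, $\eta_q\ge1-\gamma$. ∎

### B.4 Proof of Lemma 4.2

We use facial reduction, in the sense of Borwein and Wolkowicz (1981). For a subspace $K$, let
$$\mathcal M_K=\{m(x'):x'-x\in K\text{ almost surely}\}.$$
We have $m(x')=\mathbb E\psi_{x'}$, where $\psi_{x'}=(\eta_ix',\eta_ix'x'^\top)_i$ is a function of $u$. The law of $u$ is atomless because $\eta$ has a density. Apply (F2) to $\psi_{x'}-\psi_{x''}$, and use $x'$ on $\Gamma$ and $x''$ elsewhere. The result has moments $\lambda m(x')+(1-\lambda)m(x'')$, so $\mathcal M_K$ is convex.

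Start with $K=\mathbb R^d$. We maintain the following property: $\Pi_{K^\perp}x$ solves a square linear system of size $\dim K^\perp$, whose matrix and right side are linear in $\eta$, and whose matrix is invertible in the interior of $\Delta$.

Suppose that $m(x)$ is not in the relative interior of $\mathcal M_K$. By (F3), it minimizes a linear functional that is nonconstant on $\mathcal M_K$. This functional has the form
$$\mathbb E\big[x'^\top C(\eta)x'-2g(\eta)^\top x'\big],$$
with $C$ symmetric and $C,g$ linear. Thus
$$\mathbb E\big[h^\top C(\eta)h+2h^\top(C(\eta)x-g(\eta))\big]\ge0$$
for every $K$-valued embedding $h$.

Taking $h$ to be a small negative multiple of $\Pi_K(Cx-g)$ shows that $\Pi_K(Cx-g)=0$ almost surely. Next take $h=v1_{\eta\in O}$, with $v\in K$ and $O$ open. This shows that the compression $C_K(p)$ of $C(p)$ to $K$ is positive semidefinite for all $p\in\Delta$.

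For interior $p$, the kernel of $C_K(p)=\sum_ip_iC_K(e_i)$ is therefore the fixed subspace $K'=\bigcap_i\ker C_K(e_i)$ of $K$. We have $K'\ne K$, since the functional is nonconstant. With $V=K\ominus K'$,
$$C_K(\eta)\Pi_Vx+\Pi_VC(\eta)\Pi_{K^\perp}x=\Pi_Vg(\eta).$$
Append these equations to the system. The result is block triangular, with diagonal blocks invertible in the interior of $\Delta$. So we may replace $K$ by $K'$.

Since $\mathcal M_{\{0\}}$ is a single point, the process stops with $m(x)$ in the relative interior of $\mathcal M_K$. Cramer's rule gives part 1, with $F=0$ and $f=1$ if $K=\mathbb R^d$.

For part 2, the relative interior property gives $m(x)=\lambda m(x')+(1-\lambda)m(x'')$ for some $\lambda\in(0,1)$ and some $x''$. Combine $x'$ and $x''$ as above, including the indicators of $\{\eta\in O_j\}$ in the vector to which (F2) is applied. ∎

### B.5 Proof of Lemma 4.3

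Put $\varepsilon=\exp(-\kappa\sqrt{d/c})$ and $D=2d$. Suppose that the conclusion fails for arbitrarily large $d$. Multiply $F$ by a power of $\sum_ip_i$ and by a constant, so that $Q=\|F\|^2$ has degree $D$ and its largest coefficient has modulus 1. With $N_i=\|P_iF\|^2$, continuity gives $|N_i-p_iQ|\le\varepsilon Q$ on $\Delta$. Fix $\delta\in(0,1/2)$, and take $d$ so large that $\varepsilon<\delta^2$.

*Step 1: zeros near each facet.* Fix $i$ and $\xi\in\Delta$ with $\xi_i=0$. Let $g(s)=Q(\xi+se_i)$, and assume for now that $g\not\equiv0$. The rational function
$$h(s)=\frac{N_i(\xi+se_i)}{g(s)}-\frac s{1+s}$$
satisfies $|h|\le\varepsilon$ on $[0,\infty)$, by homogeneity. Since $N_i$ and $Q$ are nonnegative on all of $\mathbb R^c$, we also have $h(-z^2)\ge z^2$ for all but finitely many $z\in(0,1)$.

The function $h(-z^2)$ has modulus at most $\varepsilon$ on the imaginary axis and at infinity. It has at most $D+1$ poles $w$ in the right half-plane, counted with multiplicity. Multiply it by $\prod_w(z-w)/(z+\bar w)$ and apply the maximum principle. For almost every $z\in(0,1)$, this gives
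$$\log\frac{z^2}\varepsilon\le\sum_w\log\frac{z+|w|}{|z-|w||}=\sum_w\phi(\log z-\log|w|).$$

Integrate against $dz/z$ over $[\sqrt\varepsilon,\delta]$. The left side gives $\frac14\log^2(\delta^2/\varepsilon)$. By (F4), every pole contributes at most $\pi^2/2$. A pole with $|w|^2>\delta$ contributes at most
$$\omega(\delta)=\int_{\frac12\log(1/\delta)}^\infty\phi.$$
The remaining poles come from zeros of $g$ in $|s|\le\delta$. The number of such zeros is therefore at least
$$\ell=\frac2{\pi^2}\Big(\frac14\log^2\frac{\delta^2}\varepsilon-(D+1)\,\omega(\delta)\Big).$$

*Step 2: small coefficients.* The normalization gives $|Q(p)|\le(\sum_j|p_j|)^D$ on $\mathbb C^c$, so $|g|\le2^D$ on the unit disc. Divide $g$ by the factors $(s-a)/(1-\bar as)$ of its zeros $|a|\le\delta$. Each factor has modulus 1 on $|s|=1$ and at most $2\delta$ on $|s|=\delta$. Hence $|g|\le4^D\delta^\ell$ on $|s|=\delta$.

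Write $Q=\sum_jp_i^jQ_j$, where $Q_j$ is a form in the other variables. Cauchy's estimate gives
$$|Q_j(\xi)|\le4^D\delta^{\ell-j}.$$
This also holds when $g\equiv0$, so it holds on the whole facet. By (F5), every coefficient of $Q_j$ has modulus at most $(8ec)^D\delta^{\ell-j}$.

*Step 3: summing over the facets.* Some monomial $p_1^{j_1}\cdots p_c^{j_c}$ of $Q$ has a coefficient of modulus 1. By Step 2, for every $i$,
$$j_i\ge\ell-D\,\frac{\log(8ec)}{\log(1/\delta)}.$$
The exponents sum to $D$. Summing over $i$, dividing by $D$ and letting $d\to\infty$, we obtain
$$1\ge\frac{\kappa^2}{4\pi^2}-\frac{2c\,\omega(\delta)}{\pi^2}-\frac{c\log(8ec)}{\log(1/\delta)}.$$
For small $\delta$, this contradicts $\kappa>2\pi$. ∎

### B.6 Proof of Lemma 4.4

Let $z_k=n\,e^{\pi(\sqrt k-\sqrt n)}$ for $k\in[n]$, and write
$$G(z)=\prod_k(z+z_k)^2=G_0(z^2)+zG_1(z^2).$$
The polynomials $G_0$ and $G_1$ have degrees $n$ and $n-1$. As $t$ runs over $(0,\infty)$, the argument of $G(\mathrm it)$ increases from 0 to $n\pi$. Its real part $G_0(-t^2)$ thus vanishes $n$ times, so $G_0$ has $n$ simple negative zeros $-a_k$. By partial fractions, $s(p)=pG_1(p)/G_0(p)$ has the required form.

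For $z=\sqrt p$, put $B=G(-z)/G(z)\in[0,1]$. Then $s(p)=z(1-B)/(1+B)$, so
$$0\le p-s(p)^2\le4z^2B.$$
The case $z=0$ is immediate. Otherwise set $T=\log n$ and write $z=n\,e^{v-\pi\sqrt n}$, where $v\le\pi\sqrt n-T$. Then
$$z^2B=n^2e^{-2\pi\sqrt n}\exp\Big(2v-2\sum_k\phi(\pi\sqrt k-v)\Big).$$
It suffices to show that the sum is at least $v-O(\log n)$. This is clear for $v\le T$.

For $v>T$, put $h=\pi^2/(4v)$. Let $j$ be a positive integer with $jh\le T$. The condition $\pi\sqrt k\in(v-jh,v+jh]$ confines $k$ to a half-open subinterval of $(0,n]$ of length $j$, so exactly $j$ integers satisfy it. The $j$-th closest point $\pi\sqrt k$ is therefore within $jh$ of $v$, and
$$\sum_k\phi(\pi\sqrt k-v)\ge\sum_{1\le j\le T/h}\phi(jh)\ge\frac1h\int_h^T\phi=v-\frac1h\int_0^h\phi-\frac1h\int_T^\infty\phi.$$
Since $1/h=O(\sqrt n)$, (F4) shows that the two subtracted terms are $O(\log n)$ and $O(n^{-1/2})$. ∎

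### B.7 Proof of Theorem 4.5

*Lower bound.* Fix $\kappa>2\pi$, let $d$ be large enough for Lemma 4.3, and put $\varepsilon=\exp(-\kappa\sqrt{d/c})$. Let $x$ minimize a second-moment loss. Apply Lemma 4.2, with $x'=\Pi_{K^\perp}x=F(\eta)/f(\eta)$. Every $\tilde x$ supplied by that lemma is also a minimizer.

If $F=0$, such a minimizer vanishes with positive probability and has error 1. Otherwise, Lemma 4.3 and continuity give each lattice a neighborhood and a nonempty open set $O\subseteq\Delta$ with the following property. For every lattice in the neighborhood and every $p\in O$, the vector $F(p)$ is nonzero and has error above $\varepsilon$.

The set of lattices is compact, so finitely many sets $O_1,\dots,O_N$ serve all lattices. The corresponding $\tilde x$ has $\operatorname{err}(\tilde x)\ge\varepsilon$.

*Upper bound.* Let $n=\lfloor d/c\rfloor$, and take $a_k,\gamma,s$ from Lemma 4.4. Choose an invertible $n\times n$ matrix $\Theta$ with first row $\gamma^\top$ and all other entries of modulus at most $e^{-n}$. Split $x$ into blocks $x^{(1)},\dots,x^{(c)}\in\mathbb R^n$ and a remainder $x^{(0)}$. With $w^{(i)}=\Theta^{-1}x^{(i)}$, consider
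$$\mathbb E\Big[\|x^{(0)}\|^2+\sum_{i=1}^c\sum_{k=1}^n\Big(y_i\big(w^{(i)}_k-1\big)^2+a_k\big(w_k^{(i)}\big)^2\Big)\Big].$$
This is a strongly convex second-moment loss. Conditioning on $u$ shows that its unique minimizer has $x^{(0)}=0$ and $w_k^{(i)}=\eta_i/(\eta_i+a_k)\in[0,1]$.

The first coordinate of $x^{(i)}$ is $s(\eta_i)$, and the others have modulus at most $ne^{-n}$. So $\big|\|x^{(i)}\|^2-\eta_i\big|\le\tau$, where $\tau=n^{O(1)}e^{-2\pi\sqrt n}$. Let $P_i$ project onto block $i$. For large $d$ and every $q$,
$$|b_q(x)-\eta_q|\le\frac{2c\tau}{1-c\tau}=\exp\Big(-(2\pi+o(1))\sqrt{d/c}\Big).\qquad∎$$

### B.8 Proof of Corollary 4.6

Suppose first that the minimizer is unique up to orthogonal maps. If the subspace $K$ of Lemma 4.2 contained a unit vector $v$, we could take $x'=\Pi_{K^\perp}x+(1+\|x\|)v$. This would give a minimizer with $\|\tilde x\|>\|x\|$ on an event of positive probability. So $K=\{0\}$ and $x=F(\eta)/f(\eta)$. By Theorem 3.1, local minimizers of (1) have this form too.

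If $F=0$, the claim is immediate. Otherwise consider the polynomial $\|PF(p)\|^2-p_q\|F(p)\|^2$ on the hyperplane $\sum_ip_i=1$. It is positive wherever $p_q<0$ and $F(p)\ne0$, and such points exist because $\emptyset\ne q\ne[c]$. Its zero set therefore has Lebesgue measure zero in the hyperplane. The claim follows because $\eta$ has a density. ∎
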